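\documentclass{amsart}
\usepackage{amssymb,amsmath,mathtools}
\usepackage[T1]{fontenc}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\MI}{\mathcal{I}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\COR}{C_{\mathtt{OR}}}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title[The Best One-Bit Measurement under High Dilution]{Group Testing is the Best Non-Adaptive One-Bit Measurement in the High Dilution Regime}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Under dilution noise, each defective item escapes each test independently with probability $q$. Existing bounds fix the rule by which a test responds to the remaining defectives, usually the \texttt{OR}. We allow this rule to be arbitrary. We prove that for all $q$ above an absolute, non-explicit constant $q_0<1$, no one-bit function of the undiluted defectives, under any product prior, carries more information than the capacity of the ordinary \texttt{OR} test. The inequality has no error term. It is a Z-channel counterpart of the Courtade--Kumar inequality, with the \texttt{OR} in place of the dictator. Consequently, for fixed $q>q_0$, Bernoulli group testing uses asymptotically the fewest tests among all non-adaptive one-bit schemes. This holds for approximate recovery of $d\to\infty$ defectives among $n\gg d$ items, and for exact recovery when $d=\Theta(n^\theta)$ with $\theta$ small enough. For tests with $L$ outcomes and $\lambda=(L-1)(1-q)$, we show that the best non-adaptive capacity is always within a factor $3$ of $\log(1+\lambda)$, and that it equals $(\kappa+o(1))\lambda$ nats as $\lambda\to0$, where $\kappa\approx0.5802$.
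\end{abstract}

\maketitle

\section{Introduction}
In non-adaptive group testing, a set $\D$ of $d$ defectives among $n$ items has to be recovered from $N$ tests that are fixed in advance, each reporting whether its pool contains a defective. The \texttt{OR} is one of many ways to summarise a pool in one bit. A test could instead compare the number of defectives with a threshold, return their parity, or report the sign of a weighted sum, as in one-bit compressed sensing. Without noise, none of these rules can improve on the one bit per test that a balanced \texttt{OR} already yields.

Dilution noise \cite{hwang,atia} removes this simple comparison. Each defective fails to act on each test independently with probability $q$, so the noise enters before the test forms its response, and different rules lose different amounts of information. Arpino, Grometto and Bandeira \cite{agb} showed that the \texttt{OR} test, with pool sizes proportional to $1/(1-q)$, needs of the order of $d\log n/(1-q)$ tests as $q\to1$. They asked what role dilution plays in sparse inference more broadly. Part of this question is how much of the loss is due to dilution itself, and how much to the choice of the \texttt{OR}.

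We show that at high dilution nothing is lost by choosing the \texttt{OR}. Let the items be defective independently, with arbitrary probabilities, and let $\y$ be any one-bit function, possibly randomised, of the set of undiluted defectives. Our main result, Theorem~\ref{thm:main}, states that for all $q$ above an absolute constant $q_0<1$,
\begin{equation}\label{eq:intro}
\MI(\D;\y)\ \le\ \max_{\alpha>0}\Big\{H_b\big(e^{-\alpha(1-q)}\big)-\E_{Z\sim \mathrm{P}(\alpha)}\big[H_b(q^Z)\big]\Big\}.
\end{equation}
Here $H_b$ is the binary entropy and $\mathrm P(\alpha)$ is the Poisson distribution. The right side is the information of an \texttt{OR} test under the best Bernoulli design, in the limit of many defectives, so the bound is sharp. It follows that for such $q$ no non-adaptive one-bit scheme needs asymptotically fewer tests than ordinary group testing, for approximate recovery in the sparse regime or for exact recovery at small sparsity exponents (Theorems~\ref{thm:tests} and~\ref{thm:conv}).

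We also treat tests with $L$ outcomes (Theorems~\ref{thm:priority} and~\ref{thm:L}). For every $q$ and $L$, the best capacity is within a factor $3$ of $\log(1+(L-1)(1-q))$. When $(L-1)(1-q)$ is small, the capacity is therefore linear in $L$, and we find the leading constant. The constant $q_0$ comes from a compactness argument and is not explicit. We do not prove \eqref{eq:intro} for all $q$.

\section{Related Work}
Atia and Saligrama \cite{atia} proved that $\mathcal O(d\log n/(1-q)^2)$ diluted \texttt{OR} tests suffice. The dependence on $q$ was improved to $1/(1-q)$ in \cite{agb}, with a converse of the same order for the Bernoulli design used there. Laarhoven \cite{laarhoven} computed capacities for several specific rules, including the \texttt{OR} at low dilution. Cheng, Jaggi and Zhou \cite{cjz} gave order-wise bounds for any given monotone response to the number of defectives. More recent work covers noise on the outcomes \cite{chenscarlett}, threshold tests \cite{hmr,coja}, selectable thresholds \cite{tms} and counting tests with dilution \cite{lslm}; see \cite{ajs} for a survey. In each of these works the rule is given, or is chosen from a small family.

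The optimisation over all Boolean functions was posed for the binary symmetric channel with uniform input by Courtade and Kumar \cite{ck}, who conjectured that a single coordinate (a dictator) is the most informative. Samorodnitsky \cite{sam} proved this at high noise, and complete proofs appeared in 2026 \cite{chenetal,kytran,mb}. Those results do not apply to our problem, where the channel is asymmetric and the bias of the input is free. The answer is also different: as $q\to1$ the best dictator yields $(1/e+o(1))(1-q)$ nats, against about $0.58(1-q)$ for the \texttt{OR}. From \cite{sam} we borrow the plan of first showing that a good function is close to the candidate, and then proving local optimality.

The closest general bound we know is due to Blanc \cite{blanc}. He showed that queries with $L$ outcomes, each applied to a random fraction $s$ of an i.i.d.\ sample, reveal at most $4(L-1)s$ nats per query, even when chosen adaptively. For non-adaptive tests in our model we obtain the sharp constant, the extremal test, and the logarithmic growth for large $L$. The constant $\kappa$ is not itself new. It is the many-user sum rate of the Poisson multiple-access channel studied in \cite{ls}, and it also arises for the interleaving attack in fingerprinting \cite{thesis}. Our proof of Theorem~\ref{thm:tests} follows the standard random coding method of \cite{malyutov,atia,sc}.

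\section{Problem Setup}\label{sec:setup}
Throughout, $q\in(0,1)$, $s=1-q$, and logarithms are natural. Let $\D\subseteq\{1,\dots,n\}$ be the defective set. In each test, every defective is diluted independently with probability $q$, and $\D'\subseteq\D$ denotes the set of those that are not. The set $\D'$ is drawn afresh for each test. A \emph{test with $L$ outcomes} is a family $f_0,\dots,f_{L-1}$ of non-negative functions on subsets of items, with sum $1$. Its result $\y$ equals $l$ with probability $f_l(\D')$. A \emph{one-bit test} has $L=2$, and we then write $f=f_1$. The \texttt{OR} test with pool $R$ is $f(\D')=\mathbf 1\{\D'\cap R\ne\emptyset\}$. The other rules in the introduction are one-bit tests as well, with or without further noise on the outcome. We define
\[
C_L(q)=\sup\ \MI(\D;\y),
\]
where the supremum is over all $n$, all priors under which the items are defective independently with probabilities $p_1,\dots,p_n\in(0,1)$, and all tests with $L$ outcomes. For $Z\sim\mathrm P(\alpha)$ we put
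\[
I(\alpha,q)=H_b(e^{-\alpha s})-\E H_b(q^Z),\qquad \COR(q)=\max_{\alpha>0}I(\alpha,q).
\]
The maximum exists, since $I(\cdot,q)$ is continuous, positive, and vanishes at $0$ and $\infty$.

For a random variable $G\ge0$ let $\Ent(G)=\E[G\log G]-\E G\log\E G$. Set
\[
\Phi(a)=\Ent(Z)\ \text{ for } Z\sim\mathrm P(a),\qquad \kappa=\max_{a\ge0}\Phi(a).
\]
We check in Section~\ref{sec:app} that this maximum exists and that $\kappa>1/2$. Numerically, $\kappa\approx0.5802$ is attained at $a\approx1.338$. These two values are not used in the proofs.

When counting tests we use the combinatorial prior, under which $\D$ is a uniformly random set of size $d$, and we let $d\to\infty$ with $d=o(n)$. A \emph{scheme} consists of $N$ tests, chosen in advance and possibly at random, and a decoder that outputs a set $\hat\D$ of size $d$. It achieves \emph{approximate recovery} if $\E|\D\setminus\hat\D|=o(d)$, and \emph{exact recovery} if $\PP[\hat\D\ne\D]\to0$. The second property implies the first.

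Most of the analysis takes place in the following \emph{Poisson model}. Let $\Pi=(\Pi_1,\dots,\Pi_n)$ have independent coordinates $\Pi_i\sim\mathrm P(\nu_i)$ with $\nu_i>0$. Given $\Pi$, let $\Gamma_i\sim\mathrm{Bin}(\Pi_i,s)$ independently. Then $\Gamma$ and $\Pi-\Gamma$ are independent Poisson vectors with means $s\nu$ and $q\nu$. A test now acts on $\Gamma$. Writing $Tf=\E[f(\Gamma)\mid\Pi]$, we have
\begin{equation}\label{eq:MI}
\MI(\Pi;\y)=\sum_{l=0}^{L-1}\Ent(Tf_l).
\end{equation}
For $f$ with values in $[0,1]$, and $e_i$ the $i$-th unit vector, we use the notation
\begin{equation}\label{eq:w}
m=\E f(\Gamma),\qquad w_i=\E f(\Gamma+e_i)-m\in[-m,1].
\end{equation}
We call the $w_i$ the \emph{coefficients} of $f$. The basic properties of $T$ are collected in Lemma~\ref{lem:T} in the appendix.

\begin{lemma}\label{lem:poisson}
$C_L(q)$ is the supremum of $\MI(\Pi;\y)$ over all $n$, $\nu$ and tests with $L$ outcomes in the Poisson model. It is continuous and non-increasing in $q\in(0,1)$.
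\end{lemma}

\begin{proof}
Given a product prior, take $\nu_i=-\log(1-p_i)$ and $\D=\{i:\Pi_i\ge1\}$. By concavity in $s$, we have $\PP[\Gamma_i\ge1]=1-(1-p_i)^s\ge sp_i$. Form $\D'$ by keeping each $i$ with $\Gamma_i\ge1$ independently with probability $sp_i/\PP[\Gamma_i\ge1]$. Then $(\D,\D')$ has the required law, and $\D-\Pi-\Gamma-\D'-\y$ is a Markov chain. Hence $\y$ is the result of a test in the Poisson model, and $\MI(\D;\y)\le\MI(\Pi;\y)$. Conversely, replace coordinate $i$ of a Poisson model by $k$ items, each defective with probability $\nu_i/k$, and apply the test to the counts. As $k\to\infty$, the counts converge to $\Pi$ in total variation, so the information converges.

Now fix a test and the law of $\Gamma$, and let $s<s'<1$. The two corresponding vectors can be coupled so that $\Pi'-\Gamma$ and $\Pi-\Pi'$ are independent Poisson vectors, independent of $\Gamma$. Then $Tf_l=\E[T'f_l\mid\Pi]$, which gives monotonicity. By Lemma~\ref{lem:T}(a),
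\[
\E(T'f_l-Tf_l)^2=\Var(T'f_l)-\Var(Tf_l)\le\sup_{k\ge1}\big((s')^k-s^k\big).
\]
Since $x\log x$ is uniformly continuous on $[0,1]$, the functions \eqref{eq:MI} are equicontinuous at each $s\in(0,1)$, and their supremum is continuous.
\end{proof}

\section{Achievability Bounds}
We use a \emph{priority test}. It has $L-1$ disjoint pools and reports the first one that contains an undiluted defective, or $0$ if there is none. For $L=2$ it is the \texttt{OR} test.

\begin{theorem}\label{thm:priority}
Let $q\in(0,1)$, $L\ge2$ and $\lambda=(L-1)(1-q)$. Then $C_2(q)\ge\COR(q)$ and $C_L(q)\ge\frac13\log(1+\lambda)$. Moreover, $\COR(q)\ge(\kappa-o(1))(1-q)$ as $q\to1$, and $C_L(q)\ge(\kappa-o(1))\lambda$ as $\lambda\to0$.
\end{theorem}

\begin{proof}
Take the priority test in the Poisson model with $L-1$ coordinates of mean $\alpha$. For $L=2$ its information is $I(\alpha,q)$, which proves the first claim. In general,
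\[
Tf_l=q^{\Pi_1+\dots+\Pi_{l-1}}(1-q^{\Pi_l})\quad(l\ge1),\qquad \sum_{l\ge1}\E f_l=1-e^{-\lambda\alpha}.
\]
Since $Tf_l$ vanishes outside an event of probability $1-e^{-\alpha}$, Jensen's inequality gives $\Ent(Tf_l)\ge-\E f_l\cdot\log(1-e^{-\alpha})$. Therefore
\[
C_L(q)\ge(1-e^{-\lambda\alpha})\log\frac1{1-e^{-\alpha}}.
\]
If $\lambda\le1$, the choice $\alpha=\log2$ gives at least $\frac{\log2}{2}\lambda\ge\frac13\log(1+\lambda)$. If $\lambda\ge1$, the choice $\alpha=\log(1+1/\lambda)$ gives at least $\frac12\log(1+\lambda)$.

For independent $A,B\ge0$ we have $\Ent(AB)\ge\E A\cdot\Ent(B)$. The information of the test is thus also at least $\lambda e^{-\lambda\alpha}\Ent((1-q^Z)/s)$, where $Z\sim\mathrm P(\alpha)$. As $s\to0$, the variable $(1-q^Z)/s$ increases to $Z$, so its entropy tends to $\Phi(\alpha)$. Taking $\alpha$ to maximise $\Phi$ proves the last two claims.
\end{proof}

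We next convert information per test into a number of tests.

\begin{theorem}\label{thm:tests}
Fix $q\in(0,1)$, $L\ge2$ and $\epsilon\in(0,1)$, and let $d\to\infty$ with $d=o(n)$.
\begin{enumerate}
\item[(a)] Some scheme whose tests have $L$ outcomes achieves approximate recovery with $N=\lceil(1+\epsilon)d\log(n/d)/C_L(q)\rceil$.
\item[(b)] Let $\alpha$ maximise $I(\cdot,q)$. Take $N=\lceil(1+\epsilon)d\log(n/d)/\COR(q)\rceil$ \texttt{OR} tests, each item joining each pool independently with probability $\alpha/d$. Then maximum likelihood decoding achieves approximate recovery. It achieves exact recovery if $d=\Theta(n^\theta)$ and $0<\theta/(1-\theta)<(1-q)\alpha e^{-\alpha}/\COR(q)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Fix a test in the Poisson model with information $I_0>0$. In each of the $N$ tests, independently give each item the label $i$ with probability $\nu_i/d$, and no label otherwise. Apply the fixed test to the numbers of undiluted defectives carrying each label. We show that maximum likelihood achieves approximate recovery if $N\ge(1+\epsilon)d\log(n/d)/I_0$. Since $\epsilon$ is arbitrary, this proves (a) by Lemma~\ref{lem:poisson}. It also proves the first claim in (b).

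Condition on $\D$. For a single test, write $M_S$ for the labels of the items in $S$. By Poisson approximation, $\MI(M_\D;\y)\to I_0$. For $A\subseteq\D$ of size $\ell\ge1$, let
\[
\iota=\log\frac{\PP[\y\mid M_\D]}{\PP[\y\mid M_{\D\setminus A}]}.
\]
The labels are i.i.d.\ and play symmetric roles, so the $d$ terms in the chain rule for $\MI(M_\D;\y)$ are non-decreasing. The last $\ell$ of them sum to $\E\iota$. Hence $\E\iota\ge(I_0-o(1))\ell/d$.

Let $\mathcal E_A$ be the event that some $d$-set $S$ with $\D\setminus S=A$ has likelihood at least that of $\D$, and let $\iota_1,\dots,\iota_N$ be the copies of $\iota$ in the $N$ tests. Given the results and the labels of $\D$, Markov's inequality bounds the probability for a single $S$ by $\exp(-\sum_t\iota_t)$. Using $\min\{1,x\}\le x^\rho$ for $\rho\in(0,1/2]$, we obtain
\begin{equation}\label{eq:gallager}
\PP[\mathcal E_A]\le\binom n\ell^{\rho}\big(\E e^{-\rho\iota}\big)^N.
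\end{equation}

\noindent\textbf{Many errors:} Fix $\delta>0$ and suppose $\ell\ge\delta d$. When $\iota<0$ we have $\iota^2e^{-\iota/2}\le3e^{-\iota}$, and $\E e^{-\iota}\le1$. When $\iota\ge0$ we have $\iota^2\le\log^2\PP[\y\mid M_{\D\setminus A}]$, which has mean at most $L$. Taylor's formula therefore gives $\E e^{-\rho\iota}\le1-\rho\E\iota+2L\rho^2$. Choose $\rho\le1/2$ with $2L\rho\le\epsilon\delta I_0/4$. As $\log\binom n\ell\le(1+o(1))\ell\log(n/d)$, the bound \eqref{eq:gallager} is at most
\[
\exp\Big(-\rho\ell\log(n/d)\big[(1+\epsilon)(1-\epsilon/4)-1-o(1)\big]\Big)\le\exp\Big(-\tfrac14\rho\epsilon\delta d\log(n/d)\Big)
\]
for large $n$. The sum over the at most $2^d$ sets $A$ tends to $0$. As $\delta$ is arbitrary, approximate recovery follows.

\noindent\textbf{Few errors:} Consider the \texttt{OR} test with $\ell<\delta d$, where $\rho$ and $\delta<1/\alpha$ will be chosen anew. By Jensen's inequality, $\E[e^{-\rho\iota}\mid M_{\D\setminus A}]\le1$ always. With probability at least $e^{-\alpha}-o(1)$, the pool misses $\D\setminus A$. Given this event, the test is positive with probability
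\[
\pi=1-(1-s\alpha/d)^\ell\in\big[(1-\alpha\delta)s\alpha\ell/d,\ s\alpha\delta\big].
\]
A positive result then has $e^{-\iota}\le\pi/s\le\alpha\delta$. A negative result contributes at most $1-\pi$ to the conditional mean of $e^{-\rho\iota}$, again by Jensen's inequality. Hence
\[
\E e^{-\rho\iota}\le1-(\beta-o(1))\ell/d,\qquad\beta=s\alpha e^{-\alpha}(1-\alpha\delta)\big(1-(\alpha\delta)^\rho\big).
\]
Summing \eqref{eq:gallager} over the at most $d^\ell$ sets $A$ of size $\ell$ gives at most $n^{-\ell(\gamma-o(1))}$, where $\gamma=(1-\theta)\beta/\COR(q)-\theta-\rho$. The assumption on $\theta$ lets us choose $\rho$, and then $\delta$, so that $\gamma>0$. The sum over $1\le\ell<\delta d$ then tends to $0$, and larger $\ell$ are covered by the previous case.
\end{proof}

\section{Converse Bounds}
We first bound the contribution of a single outcome to \eqref{eq:MI}. For $f$ with coefficients $w_i$, define the measure $\mu=\sum_i\nu_iw_i^2\,\delta_{w_i}$ on $[-1,1]$.

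\begin{lemma}\label{lem:limit}
Consider a sequence of Poisson models and functions $f$ with values in $[0,1]$, along which $s\to0$ and $m/s\to a\in[0,\infty]$.
\begin{enumerate}
\item[(i)] If $a=\infty$, then $\Ent(Tf)/s\le(1-m)/2+o(1)$.
\item[(ii)] If $a<\infty$, then $\Ent(Tf)/s\le\Phi(a)+o(1)$.
\item[(iii)] If $0<a<\infty$ and $\Ent(Tf)/s\to\Phi(a)$, then $\mu\to a\delta_1$ weakly.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $X=Tf/s$ and $b=\E X=m/s$, so that $\Ent(Tf)/s=\Ent(X)$. By Lemma~\ref{lem:T}(a), $X=b+\Lambda+\Delta/s$ with $\Lambda=\sum_iw_i(\Pi_i-\nu_i)$, and
\[
\Var X\le b(1-m),\qquad\E\Lambda^2=\mu([-1,1])\le b,\qquad\E(\Delta/s)^2\le m=sb.
\]

Suppose $a=\infty$. We have $\Ent(X)=b\,\E\varphi(X/b)$ for $\varphi(x)=x\log x-x+1$. Fix $\delta\in(0,1)$. Then $\varphi(x)\le(x-1)^2$ for all $x\ge0$, and $\varphi(x)\le(x-1)^2/(2-2\delta)$ for $x\ge1-\delta$. With $B=\{X<(1-\delta)b\}$, it follows that
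\begin{equation}\label{eq:gauss}
\Ent(X)\le\frac{1-m}{2-2\delta}+\frac{\E[(X-b)^2\mathbf 1_B]}{b}\le\frac{1-m}{2-2\delta}+\frac{2\sqrt{\E\Lambda^4\cdot\PP[B]}}{b}+2s.
\end{equation}
Here $\PP[B]\le1/(\delta^2b)$ by Chebyshev's inequality, and $\E\Lambda^4\le b+3b^2$ because $|w_i|\le1$. The last two terms of \eqref{eq:gauss} tend to $0$, which proves (i).

If $a=0$, Jensen's inequality gives $\Ent(X)\le b\log(\E X^2/b^2)\le b\log(1+1/b)\to0$.

Now let $0<a<\infty$. It suffices to argue along subsequences on which $\mu$ converges weakly to some $\mu_*$. As $w_i\ge-m\to0$, the limit is supported on $[0,1]$. For every real $t$,
\begin{equation}\label{eq:laplace}
\log\E e^{-t(b+\Lambda)}\ \longrightarrow\ -ta+\int\frac{e^{-tw}-1+tw}{w^2}\,\mu_*(dw),
\end{equation}
where the integrand is $t^2/2$ at $w=0$. So $b+\Lambda$ converges in law to a variable $X_*$ whose log-Laplace transform is the right side of \eqref{eq:laplace}. Since $\Delta/s\to0$ in $L^2$, the variable $X$ has the same limit, and therefore $X_*\ge0$. As $\E X^2$ is bounded, $\E X_*=a$ and $\Ent(X)\to\Ent(X_*)$.

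Because $X_*\ge0$, the right side of \eqref{eq:laplace} is at most $0$ for all $t>0$. Dividing by $t$ and letting $t\to\infty$, Fatou's lemma yields $\mu_*(\{0\})=0$ and $\int w^{-1}\mu_*(dw)\le a$. By strict convexity, $(e^{-tw}-1+tw)/w\le e^{-t}-1+t$ for $t>0$ and $w\in(0,1]$, with equality only at $w=1$. Hence, for $Z\sim\mathrm P(a)$,
\[
\E e^{-tX_*}\le\exp\big(a(e^{-t}-1)\big)=\E e^{-tZ}\qquad(t>0),
\]
and the inequality is strict for all $t>0$ unless $\mu_*=a\delta_1$. Finally,
\[
x\log x=\int_0^\infty\frac{e^{-tx}-1+x(1-e^{-t})}{t^2}\,dt\qquad(x\ge0),
\]
since both sides vanish at $0$ and $1$ and have second derivative $1/x$. For each $x$ the integrand has constant sign, so Fubini's theorem applies. We conclude that $\Ent(X_*)\le\Phi(a)$, with equality only if $\mu_*=a\delta_1$. This proves (ii) and (iii).
\end{proof}

We come to the main result. In the Poisson model, write $g_R=\mathbf 1\{\sum_{i\in R}\Gamma_i\ge1\}$ for the \texttt{OR} test on $R\subseteq\{1,\dots,n\}$. Let $\dist(f)$ be the minimum over $R$ of the smaller of $\E|f-g_R|$ and $\E|1-f-g_R|$.

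\begin{theorem}\label{thm:main}
There are absolute constants $q_0<1$ and $c>0$ such that the following holds for all $q\in(q_0,1)$. For every $n$, every product prior and every one-bit test,
\[
\MI(\D;\y)\le\COR(q).
\]
Thus $C_2(q)=\COR(q)$. Moreover, every one-bit test $f$ in the Poisson model satisfies
\begin{equation}\label{eq:stab}
\MI(\Pi;\y)\le\COR(q)-c\min\{1-q,\ \dist(f)\}.
\end{equation}
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:poisson} and Theorem~\ref{thm:priority}, it is enough to prove \eqref{eq:stab}. If no such constants exist, there is a sequence of models and tests, indexed by $j$, with $s\to0$ and
\begin{equation}\label{eq:contra}
\MI(\Pi;\y)>\COR(q)-\tfrac1j\min\{s,\dist(f)\}.
\end{equation}
We suppress the index, and all limits are as $j\to\infty$. Replacing $f$ by $1-f$ if necessary and passing to a subsequence, we may assume that $m\le1/2$ and $m/s\to a\in[0,\infty]$.

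\noindent\textbf{Closeness to an \texttt{OR}:} Theorem~\ref{thm:priority} and \eqref{eq:contra} give
\[
\Ent(Tf)+\Ent(T(1-f))\ge(\kappa-o(1))s.
\]
By Lemma~\ref{lem:limit}(i), the second term is at most $(m/2+o(1))s$. If $a=\infty$, the sum would be at most $(1/2+o(1))s$, which is impossible because $\kappa>1/2$. So $a<\infty$, $m\to0$ and $\Ent(Tf)\ge(\kappa-o(1))s$. Parts (ii) and (iii) of the lemma now show that $\Phi(a)=\kappa$, that $a>0$, and that $\mu\to a\delta_1$.

Fix $\eta\in(0,1/2)$ with $\eta^{2/3}<\kappa/a$, and define
\[
R=\{i:w_i>1-\eta\},\qquad\alpha=\sum_{i\in R}\nu_i,\qquad Z=\sum_{i\in R}\Pi_i,\qquad K=\sum_{i\in R}\Gamma_i.
\]
From $\mu\to a\delta_1$ we get $\alpha\to a$ and $\sum_{i\in R}\nu_iw_i\to a$. Let $g=g_R$, $F=Tg=1-q^Z$ and $r=\E g=1-e^{-s\alpha}$, so that $r/s\to a$. Write
\[
f=g+u-v,\qquad u=f(1-g),\qquad v=(1-f)g.
\]
The Poisson identity $\E[\Gamma_if(\Gamma)]=s\nu_i\E f(\Gamma+e_i)$ gives
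\[
\E[fK]=s\sum_{i\in R}\nu_i(w_i+m)=(a+o(1))s.
\]
Also $fg\ge fK-K(K-1)$ pointwise, and $\E[K(K-1)]=s^2\alpha^2$. Hence $\E[fg]\ge(a-o(1))s$, and
\begin{equation}\label{eq:close}
\E u=m-\E[fg]=o(s),\qquad\E v=r-\E[fg]=o(s).
\end{equation}

\noindent\textbf{Separating the two errors:} Let $\psi(x)$ be the relative entropy of $\mathrm{Bernoulli}(x)$ with respect to $\mathrm{Bernoulli}(r)$. We split it as $\psi=\psi_1+\psi_2$, where
\[
\psi_1(x)=x\log\frac xr-x+r,\qquad\psi_2(x)=(1-x)\log\frac{1-x}{1-r}+x-r.
\]
Then $\MI(\Pi;\y)=\E\psi(Tf)-\psi(m)\le\E\psi(Tf)$ and $\E\psi(F)=I(\alpha,q)\le\COR(q)$. Put $U=Tu\in[0,1-F]$ and $V=Tv\in[0,F]$. By convexity,
\[
\psi(F+U-V)-\psi(F-V)\le\psi(F+U)-\psi(F),
\]
and consequently
\begin{equation}\label{eq:split}
\MI(\Pi;\y)-\COR(q)\le\E[\psi(F+U)-\psi(F)]+\E[\psi(F-V)-\psi(F)].
\end{equation}
We show that, for a constant $c'>0$ and all large $j$, the two terms on the right are at most $-c'\E u$ and $-c'\E v$. Since $\E u+\E v=\E|f-g|\ge\dist(f)$, this contradicts \eqref{eq:contra}. Each bound is trivial when the corresponding mean is zero, so we assume that the mean is positive.

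\noindent\textbf{Added positives:} Let $f^\circ$ be the function $f$ evaluated with all coordinates in $R$ set to $0$, and let $W=Tf^\circ$ and $m^\circ=\E f^\circ$. Then $u=(1-g)f^\circ$ and $U=q^ZW$, and $W$ is independent of $Z$. By \eqref{eq:close}, $m^\circ=\E u/(1-r)=o(s)$.

The coefficients of $f^\circ$ vanish on $R$. For $i\notin R$, the $i$-th coefficient is at least $-m^\circ$ and at most
\[
\E f^\circ(\Gamma+e_i)\le\frac{\E f(\Gamma+e_i)}{1-r}\le\frac{1-\eta+m}{1-r}=1-\eta+o(1).
\]
Fix $\tau$ with $(1-\eta)^{2/3}<\tau<1$. Lemma~\ref{lem:T}(b) gives, for large $j$,
\begin{equation}\label{eq:W}
\E W^2\le\tau sm^\circ.
\end{equation}
Using $F\le sZ$ and $U\le W$, we have
\[
\psi_1(F+U)-\psi_1(F)=U\int_0^1\log\frac{F+tU}{r}\,dt\le q^ZW\int_0^1\log\frac{sZ+tW}{r}\,dt.
\]
Condition on $Z$ and apply Jensen's inequality under the probability measure with density $W/m^\circ$. By \eqref{eq:W}, the mean of $W$ under this measure is at most $\tau s$, so
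\[
\E[\psi_1(F+U)-\psi_1(F)]\le m^\circ\,\E\Big[q^Z\int_0^1\log\frac{(Z+t\tau)s}{r}\,dt\Big].
\]
By dominated convergence, the last expectation tends to
\[
\E\int_0^1\log\frac{Z_a+t\tau}{a}\,dt\ <\ \E\int_0^1\log\frac{Z_a+t}{a}\,dt\ =\ 0,
\]
where $Z_a\sim\mathrm P(a)$ and the equality is the first-order condition in \eqref{eq:foc}. For $\psi_2$, the inequality $(1-W)\log(1-W)\le-W+W^2$ gives
\begin{align*}
\psi_2(F+U)-\psi_2(F)&=q^Z\Big[W\log\frac{1-r}{q^Z}+(1-W)\log(1-W)+W\Big]\\
&\le WZ\log(1/q)+W^2.
\end{align*}
The mean of this is at most $m^\circ(\alpha\log(1/q)+\tau s)=o(m^\circ)$. As $m^\circ\ge\E u$, the first term in \eqref{eq:split} is at most $-c'\E u$.

\noindent\textbf{Removed positives:} For $i\in R$ we have $\E v(\Gamma+e_i)=1-w_i-m\le\eta$. For $i\notin R$ we have $\E v(\Gamma+e_i)\le\E g(\Gamma+e_i)=r$. So for large $j$ all coefficients of $v$ lie in $[-\eta,\eta]$. Lemma~\ref{lem:T}(b) and \eqref{eq:close} give
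\begin{equation}\label{eq:V}
\E V^2\le(\eta^{2/3}+o(1))\,s\,\E v.
\end{equation}
If $V>0$, then $Z\ge1$ and $F\ge s$. In that case
\[
\psi_1(F-V)-\psi_1(F)=-V\log\frac Fr+(F-V)\log\Big(1-\frac VF\Big)+V\le-V\log\frac Fr+\frac{V^2}{s}.
\]
Write $Z=K+Z'$, where $Z'\sim\mathrm P(q\alpha)$ is independent of $\Gamma$. Since $K\ge1$ whenever $v(\Gamma)>0$,
\[
\E\Big[V\log\frac Fr\Big]=\E\Big[v(\Gamma)\log\frac{1-q^{K+Z'}}{r}\Big]\ge\E v\cdot\E\log\frac{1-q^{1+Z'}}{r}.
\]
As $1\le(1-q^{1+Z'})/s\le1+Z'$, the last factor tends to $\E\log((1+Z_a)/a)$, which equals $\kappa/a$ by \eqref{eq:foc}. Finally, by convexity, $\psi_2(F-V)-\psi_2(F)\le-V\psi_2'(0)=s\alpha V$. Combining these bounds with \eqref{eq:V},
\[
\E[\psi(F-V)-\psi(F)]\le\Big(-\frac\kappa a+\eta^{2/3}+o(1)\Big)\E v.
\]
By the choice of $\eta$, this is at most $-c'\E v$, and the proof is complete.
\end{proof}

For larger alphabets, the following bounds match Theorem~\ref{thm:priority}.

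\begin{theorem}\label{thm:L}
Let $q\in(0,1)$, $L\ge2$ and $\lambda=(L-1)(1-q)$. Then $C_L(q)\le\log(1+\lambda)$. Moreover, $C_L(q)\le(\kappa+o(1))\lambda$ as $q\to1$, uniformly in $L$. In particular, $C_L(q)=(\kappa+o(1))\lambda$ as $\lambda\to0$.
\end{theorem}

\begin{proof}
We work in the Poisson model and put $m_l=\E f_l$. Jensen's inequality and Lemma~\ref{lem:T}(a) give
\[
\MI(\Pi;\y)\le\log\sum_{l:m_l>0}\frac{\E(Tf_l)^2}{m_l}\le\log\sum_l\big(m_l+s(1-m_l)\big)=\log(1+\lambda).
\]
For the second claim, take any sequence of tests with $s\to0$, and pass to a subsequence along which $L\to\infty$ or $L$ is constant. Lemma~\ref{lem:limit} and $\kappa>1/2$ imply that $\Ent(Tf)\le(\kappa+o(1))s$ uniformly over all models and all $f$. By \eqref{eq:MI}, this settles the case $L\to\infty$.

If $L$ is constant, we may assume that $m_l/s\to a_l\in[0,\infty]$ for every $l$. Let $J=\{l:a_l=\infty\}$. Then $\sum_{l\in J}m_l\to1$, so $J$ is not empty, and Lemma~\ref{lem:limit} gives
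\[
\limsup\frac{\MI(\Pi;\y)}{s}\le\frac{|J|-1}{2}+(L-|J|)\kappa\le(L-1)\kappa.\qedhere
\]
\end{proof}

It remains to transfer these bounds to the combinatorial prior. This needs an argument, because a general test could be tuned to the exact value of $d$.

\begin{theorem}\label{thm:conv}
Fix $q\in(0,1)$ and $L\ge2$, and let $d\to\infty$ with $d=o(n)$. Every non-adaptive scheme whose tests have $L$ outcomes, and which achieves approximate recovery, satisfies
\[
N\ge(1-o(1))\frac{d\log(n/d)}{C_L(q)}.
\]
In particular, for $q>q_0$ every one-bit scheme needs $(1-o(1))d\log(n/d)/\COR(q)$ tests, which matches the Bernoulli group testing scheme of Theorem~\ref{thm:tests}(b).
\end{theorem}

\begin{proof}
Let $\ell=|\D\setminus\hat\D|$. Given $\hat\D$ and $\ell$, there are at most $2^d\binom n\ell\le(2e)^d(n/d)^\ell$ possibilities for $\D$. Hence
\[
H(\D\mid\hat\D)\le\E\ell\cdot\log(n/d)+\mathcal O(d)=o(d\log(n/d)),
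\]
while $H(\D)\ge d\log(n/d)$. The tests are chosen independently of $\D$, and their results are independent given $\D$ and the tests. It therefore suffices to show that $\MI(\D;\y)\le C_L(q)+o(1)$ uniformly over single tests.

Fix $\delta\in(0,1/2)$ so small that $s'=s/(1-2\delta)<1$. Let $\mathcal B$ contain each item independently with probability $(1-\delta)d/n$, and let $\mathcal B'$ keep each element of $\mathcal B$ independently with probability $s'$. Given $\mathcal B$, let $\D$ be a uniformly random $d$-set containing $\mathcal B$ if $|\mathcal B|\le d$, and contained in $\mathcal B$ otherwise. Draw $K\sim\mathrm{Bin}(d,s)$ independently. If $K\le|\mathcal B'|$, let $\tilde\y$ be the result of applying the given test to a uniformly random $K$-subset $S$ of $\mathcal B'$. Otherwise let $\tilde\y=0$.

Now $\tilde\y$ is the result of a test at dilution level $1-s'$ on the product prior $\mathcal B$, and $\D-\mathcal B-\tilde\y$ is a Markov chain. So $\MI(\D;\tilde\y)\le C_L(1-s')$. Since $\E|\mathcal B'|\ge(1+\delta)sd$, Chebyshev's inequality shows that the event $\{|\mathcal B|\le d,\ K\le|\mathcal B'|\}$ has probability $1-o(1)$. This event depends only on the three sizes. Given any sizes for which it holds, symmetry shows that $\D$ is uniform and that $S$ is a uniform $K$-subset of $\D$. This is the law of $(\D,\D')$ given $|\D'|=K$.

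We may thus couple the true result $\y$ with $\tilde\y$ so that $\PP[\y\ne\tilde\y]=o(1)$. By Fano's inequality,
\[
\MI(\D;\y)\le\MI(\D;\tilde\y)+H(\y\mid\tilde\y)\le C_L(1-s')+o(1).
\]
Letting $\delta\to0$ and using the continuity in Lemma~\ref{lem:poisson} finishes the proof.
\end{proof}

\section{Discussion}
Theorems~\ref{thm:tests} and~\ref{thm:conv} identify $C_L(q)$ as the capacity of non-adaptive approximate recovery when the test may be designed freely. At high dilution, this freedom brings no gain for one-bit tests. In the Poisson model, \eqref{eq:stab} shows further that the only optimal tests are \texttt{OR} tests and their negations. The results also bear on the question in \cite{agb} of whether dilution is always a disadvantage. If each repetition of a pool counts as a test, then it is: for every $q>0$ we have $C_2(q)\le\log(2-q)$, which is below the noiseless value $\log2$.

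The design $\alpha=\log2/(1-q)$ of \cite{agb} has the optimal order, but not the optimal constant. For this choice, $q^Z$ has mean $1/2$, variance $(2^s-1)/4$ and fourth central moment $\mathcal O(s^2)$. Hence $I(\alpha,q)=\frac{\log2}{2}s+\mathcal O(s^2)$, about $60\%$ of $\COR(q)$. The first step in the proof of Theorem~\ref{thm:main} shows that the optimal $\alpha$ instead stays bounded as $q\to1$, so that positive results are rare.

We conjecture that $C_2(q)=\COR(q)$ for every $q\in(0,1)$. Outside the high dilution regime, our bounds only show that the \texttt{OR} is within a factor $3$ of the best test. We also leave open the best one-bit rule for exact recovery when $\theta$ is large, and the sharp constant for adaptive schemes.

\section{Appendix}\label{sec:app}
Part (a) of the next lemma is the standard chaos expansion for Poisson vectors; see \cite{lp}. We include a proof for completeness.

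\begin{lemma}\label{lem:T}
Let $f$ take values in $[0,1]$, with $m$ and $w_i$ as in \eqref{eq:w}.
\begin{enumerate}
\item[(a)] There are numbers $b_1,b_2,\dots\ge0$, depending only on $f$ and the law of $\Gamma$, such that
\[
\sum_{k\ge1}b_k\le m(1-m),\qquad b_1=s\sum_i\nu_iw_i^2,\qquad\Var(Tf)=\sum_{k\ge1}s^kb_k.
\]
Moreover, $Tf=m+s\sum_iw_i(\Pi_i-\nu_i)+\Delta$ with $\E\Delta^2\le s^2m$.
\item[(b)] If $|w_i|\le\rho$ for all $i$, then $\E(Tf)^2\le sm\big(m/s+(\rho^2+3m)^{1/3}+s\big)$.
\end{enumerate}
\end{lemma}

\begin{proof}
The Charlier polynomials are defined by $(1+z)^xe^{-\nu z}=\sum_kc_k(x;\nu)z^k/k!$. They form an orthogonal basis for $\mathrm P(\nu)$, with squared norms $k!\nu^k$. Since $\E[(1+z)^{\Gamma_i}\mid\Pi_i]=(1+sz)^{\Pi_i}$, the operator $T$ sends $c_k(\Gamma_i;s\nu_i)$ to $s^kc_k(\Pi_i;\nu_i)$. It therefore maps the product basis for $\Gamma$ to an orthogonal family, and multiplies the squared norm of each element of total degree $k$ by $s^k$.

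Let $b_k$ be the squared norm of the degree-$k$ part of $f$. Then $\sum_{k\ge1}b_k=\Var f\le m(1-m)$. Since $\E[f(\Gamma)(\Gamma_i-s\nu_i)]=s\nu_iw_i$, the degree-one part is $h=\sum_iw_i(\Gamma_i-s\nu_i)$. Taking $\Delta$ to be the image of the parts of degree at least two proves (a).

For (b), note that $\E[fh]=b_1\le m$ and $\E h^4=s\sum_i\nu_iw_i^4+3b_1^2\le b_1(\rho^2+3m)$. H\"older's inequality and $f^{4/3}\le f$ give $b_1^4\le m^3b_1(\rho^2+3m)$. So $b_1\le m(\rho^2+3m)^{1/3}$, and the claim follows from $\E(Tf)^2\le m^2+sb_1+s^2m$.
\end{proof}

We finish with the properties of $\Phi$ used above. It is continuous on $[0,\infty)$ and $\Phi(0)=0$. The estimate \eqref{eq:gauss}, applied to $X\sim\mathrm P(b)$ with $\Lambda=X-b$ and with $m$ and $s$ replaced by $0$, shows that $\limsup_{b\to\infty}\Phi(b)\le1/2$. On the other hand,
\[
\Phi(1)\ge e^{-1}\Big(\log2+\frac{\log3}{2}+\frac{\log4}{6}\Big)>0.54.
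\]
So $\kappa>1/2$, and the maximum is attained in $(0,\infty)$. For $Z_a\sim\mathrm P(a)$ we have $\E[Z_a\log Z_a]=a\E\log(Z_a+1)$ and $\frac{d}{da}\E\chi(Z_a)=\E[\chi(Z_a+1)-\chi(Z_a)]$ for $\chi(x)=x\log x$. At any maximiser $a$, the equations $\Phi(a)=\kappa$ and $\Phi'(a)=0$ therefore read
\begin{equation}\label{eq:foc}
\E\log\frac{Z_a+1}{a}=\frac\kappa a,\qquad\E\int_0^1\log\frac{Z_a+t}{a}\,dt=0.
\end{equation}

\end{document}
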